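# Data Reuse for Two-way Partial AUC Maximization: Breaking the $\epsilon^{-4}$ Sample Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-way partial AUC (TPAUC) is used when positive examples are scarce, but existing convergence guarantees concern the training objective and do not say how much data is needed. More generally, for non-smooth losses of smooth non-convex models, the best known dimension-free sample complexity of a nearly $\epsilon$-stationary point is $O(\epsilon^{-4})$. It is attained by using each example once. We show that reusing data breaks this barrier. Our algorithm finds a nearly $\epsilon$-stationary point of the exact population TPAUC loss from $\tilde O(\epsilon^{-3})$ examples, in any dimension. The same bound holds for every convex Lipschitz loss of a smooth model, and it matches the rate that variance reduction attains for smooth losses. We also prove that reuse is necessary: every randomized first-order algorithm must visit examples $\Omega(\epsilon^{-4})$ times. Our algorithm meets this bound up to logarithms. Multi-epoch training is therefore polynomially more sample-efficient than any single-pass method.

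## 1 Introduction

TPAUC is the area under the part of the ROC curve with true positive rate at least $1-\theta_0$ and false positive rate at most $\theta_1$. Its surrogate loss compares the lowest-scoring positives with the highest-scoring negatives. This selection makes the objective non-smooth, even when the model and the pairwise loss are smooth.

Zhu et al. (2022) and Hu et al. (2023) gave convergent algorithms for this objective. Zhou et al. (2025) improved the dependence on the batch sizes with STACO2. With constant batch sizes, all three take $O(n_+\epsilon^{-6})$ iterations on a training set with $n_+$ positives. In the applications that motivate TPAUC, however, the scarce resource is the positives themselves, and training runs over them for many epochs. This raises two questions. How many examples are needed to optimize the *population* loss? Do repeated passes provably reduce that number?

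The same questions arise for any non-smooth loss. For convex Lipschitz problems, one pass of the stochastic subgradient method is already sample-optimal. For weakly convex problems, that method uses $O(\epsilon^{-4})$ examples (Davis & Drusvyatskiy, 2019). Variance reduction gives $O(\epsilon^{-3})$ for smooth losses (Fang et al., 2018), but it fails here because a tiny step can change which examples are selected. Uniform convergence permits reuse at the price of a factor of the dimension.

Our starting observation is that the weights of the examples may change abruptly, while the second-moment matrix of the model's gradients changes slowly. This matrix has bounded trace. Directions of large variance are therefore few, and noise can protect them from overfitting cheaply. Directions of small variance are many, but overfitting does little harm there. We give each spectral band its own pool of examples and its own noise level. The two effects then cancel in every band, and $T$ adaptive steps need only $\sqrt T$ mini-batches of stored data.

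**Table 1:** Dimension-free guarantees for nearly $\epsilon$-stationary points. "Composite" means a convex Lipschitz loss of a smooth model. The first two rows measure stationarity of reformulated training objectives.

| Method | Objective | Distinct examples | Model evaluations |
|---|---|---|---|
| SOTA, SONX, STACO2 | training TPAUC | no bound | $O(n_+\epsilon^{-6})$ |
| ALEXR2 (Chen et al., 2025) | smoothed training loss | no bound | $\tilde O(n_+\epsilon^{-5})$ |
| Davis & Drusvyatskiy (2019) | population composite | $O(\epsilon^{-4})$ | $O(\epsilon^{-4})$ |
| Any single-pass method (Theorem 4.4) | population TPAUC or composite | $\Omega(\epsilon^{-4})$ | $\Omega(\epsilon^{-4})$ |
| **SPARE (Theorem 4.3)** | population TPAUC or composite | $\tilde O(\epsilon^{-3})$ | $\tilde O(\epsilon^{-4})$ |

Our contributions are as follows.

- We propose SPARE (**Sp**ectrally **A**llocated **Re**use), which optimizes the population TPAUC loss with $\tilde O(\epsilon^{-3})$ examples. It needs no assumption on the dimension, on ties, or on the density of the scores.
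- We obtain the same bound for all convex Lipschitz losses of smooth models. To our knowledge, this is the first dimension-free improvement on $O(\epsilon^{-4})$ for this class.
- We prove that single-pass methods need $\Omega(\epsilon^{-4})$ examples under the same assumptions, and that the number of model evaluations of SPARE has optimal dependence on $\epsilon$ up to logarithms.

## 2 Related Work

**Two-way Partial AUC.** Zhu et al. (2022) expressed the selection of examples through the conditional value at risk (CVaR; Rockafellar & Uryasev, 2000). Hu et al. (2023), Zhou et al. (2025) and Chen et al. (2025) study the resulting class of compositional problems. Yang et al. (2022) give generalization bounds that depend on the VC dimension. For CVaR itself, Levy et al. (2020) remove the dependence on the size of the data by multilevel estimators, which draw fresh examples at every step.

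**Non-convex Sample Complexity.** We linearize the model at each step, as prox-linear methods do (Duchi & Ruan, 2018; Davis & Drusvyatskiy, 2019). Davis & Drusvyatskiy (2022) prove uniform convergence bounds, which depend on the dimension for general models. Foster et al. (2019) distinguish sample complexity from oracle complexity for stationarity of convex functions. Benefits of repeated passes are known for particular algorithms in least squares (Pillaud-Vivien et al., 2018) and Gaussian multi-index models (Dandi et al., 2024). Our separation is distribution-free and holds against all single-pass first-order methods.

**Adaptive Data Analysis.** Dwork et al. (2015) and Bassily et al. (2016) showed that noise permits data reuse, and Feldman & Steinke (2018) calibrate the noise to the variance of a query. Applied directly to gradients, this approach costs a power of the dimension (Zhou et al., 2020). Kairouz et al. (2021) use auxiliary data to locate a low-dimensional gradient subspace in private optimization; we assume no such subspace. We also borrow amplification by subsampling (Wang et al., 2019), the binary tree mechanism (Dwork et al., 2010; Chan et al., 2011), and dyadic gradient differences (Arora et al., 2023).

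**Lower Bounds.** Our construction uses chains of hidden random directions (Woodworth & Srebro, 2016; Carmon et al., 2020; Arjevani et al., 2023). The $\epsilon^{-4}$ bound of Arjevani et al. concerns general noisy gradient oracles, and the bound of Liu (2026) concerns general weakly convex functions. Our instance must have a smooth model on every example.

### 2.1 Notations and Definitions

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The upper quantile function of a random variable $Y$ is $Q(p)=\inf\{z:\Pr(Y>z)\le p\}$, and
$$\mathrm{CVaR}_\theta(Y)=\frac1\theta\int_0^\theta Q(p)\,dp=\min_s\Big\{s+\frac1\theta\mathbb E[Y-s]_+\Big\}.$$

Our objectives are 2-weakly convex, meaning that $F+\|\cdot\|^2$ is convex. We fix $\gamma=1/4$ and use the Moreau envelope $F_\gamma(w)=\min_v\{F(v)+2\|v-w\|^2\}$. Its minimizer $\hat w$ satisfies
$$\|\nabla F_\gamma(w)\|=4\|w-\hat w\|\ge \operatorname{dist}(0,\partial F(\hat w)). \tag{1}$$
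A point is *nearly $\epsilon$-stationary* if $\|\nabla F_\gamma(w)\|\le\epsilon$.

## 3 Data-Reusing Algorithms for TPAUC Maximization

Let $P_0$ and $P_1$ be the distributions of positive and negative examples, and let $h_w(x)$ be a score with parameter $w\in\mathbb R^d$. Put $a_0(w;x)=-h_w(x)$ and $a_1(w;x)=h_w(x)$. Let $Q_c^w$ be the upper quantile function of $a_c(w;x)$ under $P_c$. For $\theta_0,\theta_1\in(0,1)$, the population TPAUC loss is
$$F(w)=\frac1{\theta_0\theta_1}\int_0^{\theta_0}\!\!\int_0^{\theta_1}\ell\big(Q_0^w(p)+Q_1^w(q)\big)\,dq\,dp. \tag{2}$$
For empirical distributions this is the objective of Zhou et al. (2025), up to normalization and rounding. We also treat the composite loss
$$F(w)=\mathbb E_{x\sim P}\,\phi(h_w(x);x), \tag{3}$$
where $h_w(x)$ may be a vector. We set $\theta=\min\{\theta_0,\theta_1\}$ for (2) and $\theta=1$ for (3).

Each stage of the algorithm minimizes a convex model of $F(w+u)$ over $\|u\|\le r$. To build the model for (2), let $\bar a_c$ be $a_c(w;x)$ rounded down to a multiple of $r$. Let $\hat\nu_c$ be a finitely supported estimate of its law, with upper quantile function $\hat Q_c$ and error
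$$e_c=\sup_z\big|\hat\nu_c([z,\infty))-\Pr(\bar a_c\ge z)\big|.$$
Define
$$\psi_c(z)=\frac1{\theta_{1-c}}\int_0^{\theta_{1-c}}\ell\big(z+\hat Q_{1-c}(q)\big)\,dq,\qquad Y_c(u;x)=\psi_c\big(a_c(w;x)+\langle\nabla a_c(w;x),u\rangle\big),$$
$$\Phi(u,s_0,s_1)=\sum_{c=0}^1\Big(s_c+\frac1{\theta_c}\mathbb E_{P_c}[Y_c(u;x)-s_c]_+\Big). \tag{4}$$
We consider $\Phi$ on the set
$$\mathcal V=\big\{(u,s_0,s_1):\ \|u\|\le r,\ \ |s_c-\psi_c(\hat Q_c(\theta_c))|\le2r\text{ for }c=0,1\big\}.$$
Let $V(u)$ be the minimum of $\Phi$ over these $s_0,s_1$.

**Lemma 3.1.** *Under Assumption 4.1 below, $F$ is 2-weakly convex, $\Phi$ is convex, and for all $\|u\|\le r$,*
$$\big|F(w+u)-F(w)-V(u)+V(0)\big|\le6r^2+3r(e_0+e_1)/\theta .$$

The proof is in Appendix A.2.1. What remains is to estimate subgradients of $\Phi$ from examples that have already influenced $w$.

### 3.1 Algorithms

Let $\epsilon\in(0,1]$, and let $\Delta\ge1$ bound $F(0)-\inf F$. Let $r=2^{-I}$ be the largest power of two not exceeding $\epsilon/400$. Put $\Lambda=2\lceil\log_2(4\Delta/(\theta r))\rceil$, and let $\tau$ be the largest power of two not exceeding $\theta r/\Lambda$. Set
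$$T=\lceil\Delta/r^2\rceil,\quad R=\lceil\sqrt T\rceil,\quad K=\tau^{-2},\quad B=8\Lambda\tau^{-2},\quad \eta=r\theta\tau/\sqrt\Lambda .$$
These choices give $\Lambda\ge22$ and $I+1\le1+\log_2(1/\tau)\le\Lambda$.

The three components below are maintained separately for each class. We drop the class index and write $J(w;x)$ for the Jacobian of $a_c(\cdot\,;x)$, or of $h_\cdot(x)$ in problem (3).

**Tracking the second moment.** At stage $t$, let $t_i$ be $t$ rounded down to a multiple of $2^i$. Define
$$D_{t,i}=J(w_{t_i};x)-J(w_{t_{i+1}};x)\quad(0\le i<I),\qquad D_{t,I}=J(w_{t_I};x),\qquad b_i=2^ir .$$
Whenever $2^i$ divides $t$, draw $n_i=128\Lambda^2b_i\tau^{-2}$ fresh examples and let $\hat\Sigma_{t,i}$ be their average of $D_{t,i}^\top D_{t,i}$. Otherwise keep the previous matrix. Put
$$M_t=\sum_{i=0}^I\frac4{b_i}\hat\Sigma_{t,i}.$$
For $0\le j\le\log_2(1/\tau)$, let $\Pi_{t,j}$ project onto the eigenvectors of $M_t$ with eigenvalues in $(2\cdot4^{-j},8\cdot4^{-j}]$. We call its range *band $j$*.

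**Pools.** At the start, draw one pool for each band index $j$ and one *scalar pool*. A pool is an $R\times B$ array of independent examples. At each stage, every pool supplies a mini-batch consisting of one uniformly random entry from each column. Write $\mathcal B_{t,j}$ for the mini-batch of pool $j$.

**Queries.** The pools are accessed only through the following queries, each with fresh Gaussian noise.

- A *gradient query* is a weight function with $\|\omega(x)\|\le1$. Its target is $g=\mathbb E[J(w_t;x)^\top\omega(x)]$, and its answer is
$$\hat g=\sum_j\Pi_{t,j}\Big(\frac1B\sum_{x\in\mathcal B_{t,j}}J(w_t;x)^\top\omega(x)+2^{-j}Z_j\Big),\qquad Z_j\sim N(0,\mathrm{Id}). \tag{5}$$
- A *scalar query* is a function with values in $[0,1]$. The answer is its average over the scalar mini-batch plus $N(0,1)$ noise.
- A *histogram query* divides $[-2^{\Lambda-1}r,2^{\Lambda-1}r)$ dyadically, with $\Lambda$ levels below the root. For each dyadic interval, it returns the fraction of the scalar mini-batch whose current value $a_c(w_t;x)$ lies there, plus $N(0,\tau^2)$ noise. Summing at most $\Lambda$ answers estimates the tail probability at a grid point. We let $\hat\nu_c$ be a distribution on the grid whose tails are closest to these estimates in the maximum norm.

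> **Algorithm 1: SPARE**
>
> 1. Set $w_0=0$ and draw the pools.
> 2. For $t=0,\dots,T-1$:
>    1. Update $M_t$, select the mini-batches, and evaluate the model and its Jacobian on them at $w_t$.
>    2. Obtain $\hat\nu_0,\hat\nu_1$ by histogram queries. These define (4) at $w=w_t$. Let $v_0$ be the center of $\mathcal V$.
>    3. For $k=0,\dots,K-1$, writing $v_k=(u,s_0,s_1)$:
>       - For each class, obtain $\hat g_c$ by a gradient query with $\omega=\mathbf 1[Y_c(u;x)>s_c]\,\psi_c'(a_c+\langle\nabla a_c,u\rangle)$.
>       - For each class, obtain $\hat p_c$ by the scalar query $\mathbf 1[Y_c(u;x)>s_c]$.
>       - Set $\hat d_k=(\hat g_0/\theta_0+\hat g_1/\theta_1,\ 1-\hat p_0/\theta_0,\ 1-\hat p_1/\theta_1)$ and $v_{k+1}=\mathrm{Proj}_{\mathcal V}(v_k-\eta\hat d_k)$.
>    4. Set $w_{t+1}=w_t+\bar u$, where $\bar u$ is the $u$-part of $\frac1K\sum_{k<K}v_k$.
> 3. Return $w_{\rm out}$, chosen uniformly from $w_0,\dots,w_{T-1}$.

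For problem (3), take $\Phi(u)=\mathbb E\,\phi(h_{w_t}(x)+J(w_t;x)u;x)$ and $\mathcal V=\{\|u\|\le r\}$. Each $\hat d_k$ is then one gradient query, with $\omega(x)$ a subgradient of $\phi(\cdot\,;x)$ at the linearized output. The scalar pool is not needed.

## 4 Analysis

### 4.1 Assumptions

We normalize the regularity constants to one. Other finite constants reduce to this case by rescaling the parameter, the model and the loss.

**Assumption 4.1 (TPAUC).** For every $x$, the function $w\mapsto h_w(x)$ is 1-Lipschitz with 1-Lipschitz gradient, and $|h_0(x)|\le1$. The loss $\ell$ is convex, $0\le\ell'\le1$, and $\ell'$ is 1-Lipschitz. Also $F(0)-\inf F\le\Delta$.

This covers the logistic loss and, for bounded scores, the squared hinge loss used in the experiments of Zhou et al. (2025).

**Assumption 4.2 (Composite).** For every $x$, we have $\|J(w;x)\|_F\le1$ and $\|J(w;x)-J(w';x)\|_F\le\|w-w'\|$. The loss $\phi(\cdot\,;x)$ is convex and 1-Lipschitz, and may be non-smooth. Also $F$ is finite and $F(0)-\inf F\le\Delta$.

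### 4.2 Multi-pass Case

**Theorem 4.3.** *Consider (2) under Assumption 4.1, or (3) under Assumption 4.2. In every dimension, SPARE returns a point with*
$$\mathbb E\|\nabla F_\gamma(w_{\rm out})\|\le\epsilon .$$
*It uses $O(\Lambda^5\Delta\theta^{-2}\epsilon^{-3})$ examples and $O(\Lambda^5\Delta\theta^{-2}\epsilon^{-4})$ evaluations of the model and its Jacobian, where $\Lambda=O(\log(2\Delta/(\theta\epsilon)))$.*

**Remark.** The proof is in Appendix A.2.2. Each stored example is evaluated $T/R=O(\sqrt\Delta/\epsilon)$ times in expectation. The algorithm runs in polynomial time, although its inner loop does more arithmetic on cached Jacobians than the stochastic subgradient method does in total.

### 4.3 Single-pass Case

A *first-order algorithm* learns about the unknown model by querying $(h_w(x),J(w;x))$ at points $w$ and sampled examples $x$ of its choice. It may use arbitrary randomness, memory and computation. A *visit* is a maximal run of consecutive queries to the same example. For (2), we count only queries to positive examples. An algorithm that makes $p$ passes over $n$ positives thus makes at most $np$ visits, however many queries it spends on each.

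**Theorem 4.4.** *There is an absolute constant $c>0$ with the following property. Let $\epsilon\le c$. Consider a randomized first-order algorithm that makes at most $c\epsilon^{-4}$ visits and at most $\exp(c\epsilon^{-2})$ queries. There is an instance of (2) satisfying Assumption 4.1, with $\theta_0=\theta_1=1/2$, $\Delta=1$ and $d=O(\epsilon^{-4})$, on which its output satisfies*
$$\mathbb E\|\nabla F_\gamma(w_{\rm out})\|>\epsilon .$$
*The same holds for (3) under Assumption 4.2.*

**Remark.** The proof is in Appendix A.3. The proof of Theorem 4.3 works for every $R\ge\sqrt T$. Hence, for fixed $\theta_0=\theta_1=1/2$ and $\Delta$, and any number of examples $n$ between $\tilde\Theta(\epsilon^{-3})$ and $\epsilon^{-4}$, the necessary and sufficient number of visits per example is $\tilde\Theta(\epsilon^{-4}/n)$. In this range, repeated examples are as useful as fresh ones up to logarithms.

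## 5 Conclusion

Data reuse lowers the dimension-free sample complexity of TPAUC maximization, and of convex Lipschitz losses of smooth models, from $\epsilon^{-4}$ to $\tilde O(\epsilon^{-3})$. No single-pass first-order method can achieve this. Two questions remain open. Our lower bound counts visits, so it does not show that $\epsilon^{-3}$ distinct examples are necessary when reuse is unlimited. Also, Theorem 4.3 allows a non-smooth $\phi$ in (3) but requires a smooth pairwise loss $\ell$ in (2).

## A Proof

### A.1 Preliminary Lemmas

The *transcript* consists of all query answers and all fresh examples used for tracking. It does not contain the pools or the mini-batch indices. It determines the iterates, the bands and the queries. We write $Pq=\mathbb E_{x\sim P}\,q(x)$ and $\Sigma_t=\mathbb E_{x\sim P}[J(w_t;x)^\top J(w_t;x)]$, so that $\|\Sigma_t\|\le1$.

**Lemma A.1 (Tracking).** *For every $t$, $\operatorname{tr}M_t\le8$. With probability at least $1-\tau^2$, $\Sigma_t\preceq M_t+\tau^2\mathrm{Id}$.*

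*Proof.* We use the intrinsic matrix Bernstein inequality (Tropp, 2015, Theorem 7.7.1). Let $X_l$ be independent centered symmetric matrices with $\lambda_{\max}(X_l)\le1$ and $\sum_l\mathbb EX_l^2\preceq W$. Then, for $s\ge\|W\|^{1/2}+1/3$,
$$\Pr\Big(\lambda_{\max}\Big(\sum_lX_l\Big)\ge s\Big)\le\frac{4\operatorname{tr}W}{\|W\|}\exp\Big(-\frac{s^2/2}{\|W\|+s/3}\Big).$$

Each stage moves by at most $r$, and $b_I=1$. Hence $\|D_{t,i}\|_F\le b_i$ and $\operatorname{tr}M_t\le4\sum_ib_i\le8$.

Fix $i$ and condition on the history before the examples for $\hat\Sigma_{t,i}$ are drawn. This fixes the function $D=D_{t,i}$. Put
$$S=\mathbb E D^\top D,\qquad \kappa=2\Lambda b_i/\tau^2\ge1,\qquad \lambda_i=b_i^2/\kappa,$$
$$Z=(S+\lambda_i\mathrm{Id})^{-1/2}D^\top D\,(S+\lambda_i\mathrm{Id})^{-1/2}.$$
Then $\operatorname{tr}Z\le\kappa$, $\mathbb EZ\preceq\mathrm{Id}$ and $\mathbb EZ^2\preceq\kappa\,\mathbb EZ$. Apply the inequality to $X_l=\mathbb EZ-Z_l$, with $s=n_i/2$ and $W=n_i\kappa(\mathbb EZ+ee^\top)$ for any unit vector $e$. Here $n_i\kappa\le\|W\|\le2n_i\kappa$ and $n_i=64\Lambda\kappa$. The failure probability is at most $8\kappa e^{-n_i/(18\kappa)}\le\tau^2/\Lambda$, where we used $1/\tau\le2^{\Lambda-1}$. Outside this event, $S\preceq2\hat\Sigma_{t,i}+\lambda_i\mathrm{Id}$.

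Finally, $J(w_t;x)=\sum_iD_{t,i}$ and $\sum_ib_i\le2$. By Cauchy–Schwarz, $J^\top J\preceq\sum_i(2/b_i)D_{t,i}^\top D_{t,i}$. A union bound over the at most $\Lambda$ levels finishes the proof, since $\sum_i2\lambda_i/b_i\le\tau^2$. ∎

Say that a pool has *sensitivity $\mu$* if the following holds in every stage. Given the past transcript and all mini-batches, replacing one example in this pool's mini-batch changes the law of the stage's transcript by $\chi^2$-divergence at most $e^{\mu^2}-1$.

**Lemma A.2 (Reuse).** *Suppose a pool has sensitivity $\mu\le1/4$. Let $\mathcal B$ be its mini-batch at stage $t$. For every bounded function $q$ determined by the transcript through stage $t$,*
$$\Big|\mathbb E\Big[\frac1B\sum_{x\in\mathcal B}q(x)-Pq\Big]\Big|\le3\mu\sqrt{\mathbb E\,Pq^2}.$$

*Proof.* We use joint convexity of $\chi^2$ and its chain rule: if successive conditional laws always satisfy $1+\chi^2\le c_k$, then the joint laws satisfy $1+\chi^2\le\prod_kc_k$.

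Fix a column and condition on the row it selects at stage $t$. Let $x$ be that entry and $x'$ an independent copy. Fix the contents of all pools and $x'$. We compare the original run with the run in which $x$ is replaced by $x'$.

Consider a stage before $t$ with a common past transcript. Condition on all its mini-batch indices except the one in this column. Let $\mathsf L_\zeta$ be the law of the stage's transcript when the column supplies $\zeta$. The two laws to be compared differ by $(\mathsf L_x-\mathsf L_{x'})/R$. The second equals $\frac1R\sum_l\mathsf L_{\zeta_l}$, where the $\zeta_l$ are the entries of the modified column. By convexity of $z\mapsto1/z$, their divergence is at most
$$\frac1{R^3}\sum_l\int\frac{(\mathsf L_x-\mathsf L_{x'})^2}{\mathsf L_{\zeta_l}}\le\frac2{R^3}\sum_l\big(\chi^2(\mathsf L_x\|\mathsf L_{\zeta_l})+\chi^2(\mathsf L_{x'}\|\mathsf L_{\zeta_l})\big)\le\frac{4(e^{\mu^2}-1)}{R^2}.$$
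Joint convexity removes the conditioning on the other indices. Stage $t$ itself contributes a factor of at most $e^{\mu^2}$ to $1+\chi^2$. Since $R^2\ge T$, the two transcripts satisfy
$$\chi^2\le\exp\big(4(e^{\mu^2}-1)+\mu^2\big)-1\le9\mu^2 .$$

Let $q'$ be the function produced by the modified run. Apply Cauchy–Schwarz to the likelihood ratio, then average over the pools and $x'$. This gives
$$|\mathbb Eq(x)-\mathbb Eq'(x)|\le3\mu\sqrt{\mathbb Eq'(x)^2}.$$
The function $q'$ is independent of $x$ and has the law of $q$. So $\mathbb Eq'(x)=\mathbb EPq$ and $\mathbb Eq'(x)^2=\mathbb EPq^2$. Averaging over the columns proves the claim. ∎

**Lemma A.3 (Accuracy of the queries).** *Let $z$ be determined by the transcript before a query, with $\|z\|\le1$.*

1. *For a gradient query, $\mathbb E\|\hat g\|^2\le5\Lambda$ and $|\mathbb E\langle\hat g-g,z\rangle|\le5\tau$.*
2. *For a scalar query with population mean $p$, and scalar $z$, $|\mathbb E[(\hat p-p)z]|\le\tau$.*
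3. *For a histogram query, $\mathbb Ee_c\le6\Lambda\tau$.*

*Proof.* Two Gaussians with covariance $\sigma^2\mathrm{Id}$ and means at distance $\delta$ have $1+\chi^2=e^{\delta^2/\sigma^2}$. Replacing one example moves an average in (5) by at most $2/B$. By the chain rule over $K$ queries, pool $j$ has sensitivity
$$\mu_j=\frac{2^{j+1}\sqrt K}{B}=\frac{2^j\tau}{4\Lambda}\le\frac14 .$$
In the scalar pool, a replacement changes each scalar average by at most $1/B$. It also changes at most $2\Lambda$ histogram frequencies, by $1/B$ each. The squared sensitivity is therefore at most $(K+2\Lambda\tau^{-2})/B^2\le\tau^2/16$.

(1) Since $\operatorname{tr}M_t\le8$, band $j$ has dimension at most $4^{j+1}$. Its contribution to $\mathbb E\|\hat g\|^2$ is at most $1+4$. There are at most $\Lambda$ bands and they are orthogonal, which gives the first bound.

The noise in (5) is centered and independent of $z$ and of the bands. Apply Lemma A.2 to $q_j(x)=\langle\omega(x),J(w_t;x)\Pi_{t,j}z\rangle$. By Lemma A.1, and using $\|\Sigma_t\|\le1$ on its failure event,
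$$\mathbb EPq_j^2\le\mathbb E\|\Pi_{t,j}\Sigma_t\Pi_{t,j}\|\le8\cdot4^{-j}+2\tau^2\le10\cdot4^{-j}.$$
The bias in band $j$ is thus at most $3\sqrt{10}\,\mu_j2^{-j}\le3\tau/\Lambda$, a bound independent of $j$.

Let $\Pi_\perp$ project onto the complement of all bands, where $M_t$ has eigenvalues at most $2\tau^2$. The answer has no component there, and
$$|\mathbb E\langle g,\Pi_\perp z\rangle|\le\sqrt{\mathbb E\|\Pi_\perp\Sigma_t\Pi_\perp\|}\le2\tau .$$
The total bias is at most $5\tau$.

(2) Apply Lemma A.2 to $z$ times the query.

(3) The scores satisfy $|a_c(w_t;x)|\le1+tr\le2\Delta/r$, so they lie in the range of the histogram. Let $e$ be the largest error of the estimated tails at the $2^\Lambda$ grid points. The noise in each estimate is Gaussian with variance at most $\Lambda\tau^2$, so its largest absolute value has expectation at most $2\Lambda\tau$.

The grid point and the sign that attain $e$ are determined by the transcript. Following the monitor argument of Bassily et al. (2016), apply Lemma A.2 to that signed tail indicator. This gives $\mathbb Ee\le2\Lambda\tau+\tau$. The true law of $\bar a_c$ is a candidate for $\hat\nu_c$, so $e_c\le2e$. ∎

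### A.2 Multi-pass Case

#### A.2.1 Proof of Lemma 3.1

For independent $x\sim P_0$ and $x'\sim P_1$,
$$F(w)=\max_{\alpha_0,\alpha_1}\mathbb E\big[\alpha_0(x)\alpha_1(x')\,\ell(a_0(w;x)+a_1(w;x'))\big],$$
where $0\le\alpha_c\le1/\theta_c$ and $\mathbb E\alpha_c=1$. Indeed, $\ell$ is non-decreasing, so when one weight is fixed the best choice of the other selects its upper tail. Each function $\ell(a_0+a_1)$ is 2-weakly convex, and hence so is $F$. Each $\psi_c$ is convex, non-decreasing and 1-Lipschitz, with 1-Lipschitz derivative. In particular $\Phi$ is convex.

**Step 1: Separating the classes.** Put $\delta_c=Q_c^{w+u}-Q_c^w$. Every score moves by at most $r$, so $|\delta_c|\le r$. Let $\psi_c^\circ$ be defined like $\psi_c$, with $Q_{1-c}^w$ in place of $\hat Q_{1-c}$. A Taylor expansion of $\ell$ gives
$$\Big|F(w+u)-F(w)-\sum_c\frac1{\theta_c}\int_0^{\theta_c}(\psi_c^\circ)'(Q_c^w)\,\delta_c\Big|\le2r^2 .$$
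For a law with tail function $S$ and upper quantile function $Q$,
$$\frac1{\theta_c}\int_0^{\theta_c}\ell'(z+Q(q))\,dq=\ell'(-\infty)+\int\ell''(z+b)\min\{1,S(b)/\theta_c\}\,db .$$
We have $\ell''\ge0$ and $\int\ell''\le1$, and rounding moves a score by at most $r$. Hence $|\psi_c'-(\psi_c^\circ)'|\le r+e_{1-c}/\theta$.

A Taylor expansion of $\psi_c$ costs $r^2/2$ per class, and linearizing the score costs another $r^2/2$. The map $\psi_c$ commutes with taking quantiles because it is continuous and non-decreasing. Therefore
$$\Big|F(w+u)-F(w)-\sum_c\big(\mathrm{CVaR}_{\theta_c}(Y_c(u))-\mathrm{CVaR}_{\theta_c}(Y_c(0))\big)\Big|\le6r^2+\frac{r(e_0+e_1)}\theta. \tag{6}$$

**Step 2: Restricting the thresholds.** Fix $c$, and put $\hat z=\hat Q_c(\theta_c)$, $\hat s=\psi_c(\hat z)$ and $S_u(s)=\Pr(Y_c(u)>s)$. The convex function $s+\mathbb E[Y_c(u)-s]_+/\theta_c$ has right derivative $1-S_u(s)/\theta_c$. Restricting it to $|s-\hat s|\le2r$ therefore raises its minimum by
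$$\int_{\hat s+2r}^\infty\Big[\frac{S_u(s)}{\theta_c}-1\Big]_+ds+\int_{-\infty}^{\hat s-2r}\Big[1-\frac{S_u(s)}{\theta_c}\Big]_+ds. \tag{7}$$
Since $S_0(s+r)\le S_u(s)\le S_0(s-r)$, replacing $0$ by $u$ changes each integral by no more than moving its finite endpoint by $r$.

For $s\ge\hat s+r$, we have $S_0(s)\le\Pr(\bar a_c>\hat z)\le\theta_c+e_c$. For $s\le\hat s-r$, we have $S_0(s)\ge\Pr(\bar a_c\ge\hat z)\ge\theta_c-e_c$. So, at $u=0$, both integrands are at most $e_c/\theta$ within distance $r$ of their endpoints. Thus (7) changes by at most $2re_c/\theta$. Adding these errors to (6) proves the lemma. ∎

#### A.2.2 Proof of Theorem 4.3

We first treat problem (2).

**Step 1: The inner loop.** Fix a stage, and let $v^*$ minimize $\Phi$ on $\mathcal V$. It is determined by the transcript before the inner loop. Let $d_k\in\partial\Phi(v_k)$ be $\hat d_k$ with each answer replaced by its target.

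By Lemma A.3, the $u$-part of $\hat d_k$ has second moment at most $20\Lambda/\theta^2$. Each other coordinate has second moment at most $2/\theta^2$. So $\mathbb E\|\hat d_k\|^2\le25\Lambda/\theta^2$. The $u$-part of $v_k-v^*$ has norm at most $2r$, and its other coordinates are at most $4r$ in absolute value. Lemma A.3 then gives
$$|\mathbb E\langle\hat d_k-d_k,v_k-v^*\rangle|\le\frac{2(2r\cdot5\tau+4r\cdot\tau)}\theta=\frac{28r\tau}\theta .$$
Since $\|v_0-v^*\|\le3r$, non-expansiveness of the projection gives
$$\sum_{k<K}\langle\hat d_k,v_k-v^*\rangle\le\frac{9r^2}{2\eta}+\frac\eta2\sum_{k<K}\|\hat d_k\|^2 .$$
Using convexity, $\tau\le\theta r/\Lambda$ and $\Lambda\ge22$, we obtain
$$\mathbb E\Big[V(\bar u)-\min_{\|u\|\le r}V(u)\Big]\le(17\sqrt\Lambda+28)\frac{r\tau}\theta\le5r^2 .$$

**Step 2: The outer loop.** Lemma A.3 gives $\mathbb E(e_0+e_1)\le12\theta r$. The error bound of Lemma 3.1 therefore has expectation at most $42r^2$. Define
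$$\mathcal G(w)=F(w)-\min_{\|u\|\le r}F(w+u).$$
Applying Lemma 3.1 at $\bar u$ and at the minimizer in this definition gives
$$\mathbb EF(w_{t+1})\le\mathbb EF(w_t)-\mathbb E\mathcal G(w_t)+89r^2 .$$
Summing over $t$ yields $\mathbb E\mathcal G(w_{\rm out})\le\Delta/T+89r^2\le90r^2$.

**Step 3: Stationarity.** Fix $w$ and put $D=\|\hat w-w\|$. The function $\varphi=F+2\|\cdot-w\|^2$ is 2-strongly convex, so $\varphi(\hat w)\le F(w)-D^2$. Suppose $D\ge r$. By convexity, the point at distance $r$ from $w$ toward $\hat w$ has $F\le\varphi\le F(w)-rD$. So in all cases $D\le r+\mathcal G(w)/r$. By (1),
$$\mathbb E\|\nabla F_\gamma(w_{\rm out})\|\le364r\le\epsilon .$$

For problem (3), $F$ is 1-weakly convex and $|F(w_t+u)-\Phi(u)|\le r^2/2$ on $\mathcal V$. Steps 1–3 apply with $V=\Phi$.

**Step 4: Counting.** We have $\tau^{-2}=O(\Lambda^2\theta^{-2}r^{-2})$. For each class, the pools contain at most
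$$(\Lambda+1)BR=O(\Lambda^4\sqrt\Delta\,\theta^{-2}\epsilon^{-3})$$
examples. The number of fresh examples used for tracking is
$$\sum_{i=0}^I\lceil T/2^i\rceil n_i=O(\Lambda^3Tr\tau^{-2})=O(\Lambda^5\Delta\theta^{-2}\epsilon^{-3}).$$
Each of these is evaluated at most twice. The mini-batches require at most $T(\Lambda+1)B=O(\Lambda^4\Delta\theta^{-2}\epsilon^{-4})$ evaluations. ∎

### A.3 Single-pass Case

We prove Theorem 4.4 with a chain of $N\asymp\epsilon^{-2}$ hidden directions. Each direction is unlocked by a key of $N$ signs, and each example holds one sign of each key. Throughout, $N$ is a large multiple of 4 and $O(\cdot)$ hides absolute constants.

**Step 1: The construction.** Fix the following smooth functions.

- $\vartheta:\mathbb R\to[0,\pi/2]$ equals $0$ on $(-\infty,2]$ and $\pi/2$ on $[3,\infty)$. Put $\Gamma=\sin^2\vartheta$ and $A=1+2\sup|\Gamma'|$.
- $\Psi$ is non-increasing, vanishes on $[-1,1]$, has derivative $-A$ on $(-\infty,-2]\cup[2,3]$, and is constant on $[4,\infty)$.
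- $\Xi$ is non-increasing, satisfies $\Xi(z)=-z$ on $[-2,2]$, and has zero derivative outside $[-3,3]$.
- $\beta:\mathbb R^N\to[0,1]$ is radial with a fixed profile. It equals 1 for $\|y\|\le1/4$ and 0 for $\|y\|\ge1/2$.

Let $\mathrm{hub}_b$ be the Huber function with value 0 at the origin and gradient $y\min\{1,b/\|y\|\}$. For a radius $\varrho$, let $\pi:\mathbb R^{d'}\to\mathbb R^{d'}$ be a smooth radial 1-Lipschitz map. We choose it to be the identity for $\|v\|\le\varrho$, with $\|\pi\|\le2\varrho$ and second derivative $O(1/\varrho)$.

Let $U$ have orthonormal columns $u_1,\dots,u_N$, and write $z=U^\top\pi(v)$. Take keys $k_1,\dots,k_N\in\{\pm N^{-1/2}\}^N$ and put $k_0=0$. Call the keys *separated* if their pairwise distances are at least 1. Let $\mathcal A\subseteq[N]$ contain each $t$ independently with probability $\Gamma(z_t)$, and put $\bar k(z)=\mathbb E\,k_{\max(\mathcal A\cup\{0\})}$. Define
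$$f(v,y)=\sum_{t=1}^N\big(\Psi(z_t)+\alpha\,\beta(y-k_{t-1})\,\Xi(z_t)\big)+\mathrm{hub}_2(y)+\frac\alpha{10}\mathrm{hub}_\varrho(v),$$
$$g_{j,\pm}=f\pm\sqrt N\big(y^{(j)}-\bar k^{(j)}(z)\big),\qquad G=\frac1N\sum_{j=1}^N\max_\pm g_{j,\pm}=f+\frac{\|y-\bar k(z)\|_1}{\sqrt N}.$$

In Steps 1–3 the keys are separated, so at most one bump $\beta(y-k_{t-1})$ is nonzero at any $y$. Choose an absolute constant $\alpha\in(0,1/4]$ such that the bump terms have $y$-gradient of norm at most $1/8$.

**Step 2: Regularity and scaling.** Let $\Omega=\bigotimes_t(\cos\vartheta_t,\sin\vartheta_t)$, where $\vartheta_t=\vartheta(z_t)$. Then $\sqrt N\,\bar k^{(j)}=\langle\Omega,E_j\Omega\rangle$ for a diagonal matrix $E_j$ with $\|E_j\|\le1$.

Differentiating different sets of factors of $\Omega$ once each gives orthonormal vectors. Hence, along a direction $b$ in the angles,
$$\|\Omega'\|=\|b\|,\qquad \|\Omega''\|^2=\|b\|^4+4\sum_{s<t}b_s^2b_t^2\le3\|b\|^4 .$$
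It follows that $\sqrt N\,\bar k^{(j)}$ has gradient and Hessian of norm $O(1)$ in $z$.

Consequently the $z$-gradient of each $g_{j,\pm}$ has norm at most $C_1\sqrt N$ for an absolute constant $C_1$. Set $\varrho=10(C_1\sqrt N+1)/\alpha$ and $d'=N+\lceil N\varrho^2\rceil$. As a function of $(v,y)$, each $g_{j,\pm}$ is then $O(\sqrt N)$-Lipschitz, has an $O(1)$-Lipschitz gradient, and vanishes at the origin. Also $f\ge-O(N)$.

Let $P_0$ be uniform on the $2N$ indices $(j,\pm)$, and let every negative example have score 0. For a large absolute constant $C_0$, set
$$a_0(w;(j,\pm))=\frac{g_{j,\pm}(\sqrt N\,w)}{C_0N},\qquad \ell'(s)=\min\{1,[s+2]_+\}.$$
The larger value in each pair $g_{j,\pm}$ is at least $f$, and the smaller is at most $f$. So the upper half of the $2N$ values consists of the $N$ pairwise maxima. After scaling these are at least $-1$, where $\ell$ has slope 1. Therefore
$$F(w)=\ell(0)+\frac{G(\sqrt N\,w)}{C_0N},$$
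and Assumption 4.1 holds with $\Delta=1$. For (3), let example $j$ have the two outputs $a_0(w;(j,\pm))$ and take $\phi=\max$. This gives the same objective up to an additive constant, and Assumption 4.2 holds.

**Step 3: Points with $z_N\le2$ are not stationary.** We claim that every subgradient of $G$ at such a point has norm greater than $\alpha/2$. Suppose $(p_v,p_y)$ is a subgradient of norm at most $\alpha/2$. Let $\sigma\in N^{-1/2}\partial\|\cdot\|_1(y-\bar k)$ be the associated vector, so $\|\sigma\|\le1$.

If $\|y\|\ge2$, then $\|p_y\|\ge2-1-1/8$. If $\|v\|\ge\varrho$, then $\|p_v\|\ge\alpha\varrho/10-C_1\sqrt N=1$. Both are impossible. So both Huber terms are quadratic at this point, and $\pi$ is the identity near $v$.

The coordinates of $\bar k$ are at most $N^{-1/2}$ in absolute value, so $\langle\bar k+\sigma,y-\bar k\rangle\ge0$. Hence
$$\|y-\bar k\|^2\le\langle y+\sigma,y-\bar k\rangle\le(\alpha/2+1/8)\,\|y-\bar k\|,$$
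which gives $\|y-\bar k\|\le1/4$. Next,
$$\langle p_v,u_t\rangle=\Psi'(z_t)+\alpha\beta(y-k_{t-1})\Xi'(z_t)-\langle\partial_t\bar k,\sigma\rangle+\frac{\alpha z_t}{10}. \tag{8}$$
Here $\|\partial_t\bar k\|\le A-1$, and $\partial_t\bar k=0$ unless $z_t\in(2,3)$. If $z_t\le-2$ or $z_t\in(2,3)$, then (8) is below $-1/2$, which is impossible. So every $z_t$ lies in $(-2,2]\cup[3,\infty)$.

Let $t<N$ be the last index with $z_t\ge3$, or $t=0$ if there is none. Then $\bar k=k_t$, so $\beta(y-k_t)=1$. At index $t+1$, expression (8) is at most $-\alpha+\alpha/5$. This contradiction proves the claim.

The coordinate $z_N$ is $\sqrt N$-Lipschitz in $w$. If $z_N(w)\le1$, then either $\|w-\hat w\|\ge N^{-1/2}$ or $z_N(\hat w)\le2$. In both cases (1) gives
$$\|\nabla F_\gamma(w)\|\ge c_1N^{-1/2},\qquad c_1=\alpha/(2C_0). \tag{9}$$

**Step 4: Each key costs $\Omega(N)$ visits.** Draw $U$ uniformly, and draw the signs of the keys independently and uniformly. We let the algorithm choose the indices of its examples, which can simulate sampling. Suppose it makes at most $N^2/8$ visits and $e^{N/64}$ queries. Fix its random seed.

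Consider an idealized run, with the same budgets, divided into phases. During phase $t$, the vectors $u_1,\dots,u_t$ and the keys $k_1,\dots,k_{t-1}$ are revealed. A query to index $j$ also reveals $k_t^{(j)}$. It is answered using the truncated function in which the sum in $f$ stops at $t$ and $\mathcal A$ is restricted to $[t]$. This answer depends only on revealed information. The phase ends once $N/4$ distinct indices $j$ have been queried in it.

Each completed phase starts at least $N/4-1$ new visits. For large $N$, the run therefore ends in a phase $t\le N-1$. Treat the output as one more query. Call a query $(v,y)=\sqrt N\,w$ in phase $t$ *safe* if
$$|z_s|<1\ \text{ for all }s>t,\qquad \|y-k_s\|>1/2\ \text{ for all }s\ge t .$$
Near a safe query, the truncated function equals the true one. If all queries are safe, the idealized and true runs coincide, and the output has $|z_N|<1$.

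Condition on the information revealed before a query in phase $t$. For $s>t$, the vector $u_s$ is uniform on the unit sphere of a subspace of dimension at least $d'-N$. Concentration on the sphere gives
$$\Pr(|z_s|\ge1)\le2e^{-(d'-N)/(8\varrho^2)}\le2e^{-N/8}.$$
For $s\ge t$, at least $3N/4$ signs of $k_s$ are unrevealed. Each of them independently satisfies $|y^{(j)}-k_s^{(j)}|\ge N^{-1/2}$ with probability at least $1/2$. The event $\|y-k_s\|\le1/2$ allows at most $N/4$ such coordinates. By Hoeffding's inequality, it has probability at most $e^{-N/32}$. Hoeffding's inequality also shows that the keys fail to be separated with probability at most $N^2e^{-N/8}$.

By a union bound, for large $N$, the keys are separated and all queries are safe with probability at least $1/2$. Now average over the seed. Some instance with separated keys must have the property that the output satisfies (9) with probability at least $1/2$. On this instance,
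$$\mathbb E\|\nabla F_\gamma(w_{\rm out})\|\ge\frac{c_1}{2\sqrt N}.$$
Take $N$ to be the largest multiple of 4 strictly below $c_1^2/(4\epsilon^2)$. The right-hand side then exceeds $\epsilon$, the visit budget $N^2/8$ is $\Theta(\epsilon^{-4})$, and the dimension is $d'+N=O(\epsilon^{-4})$. ∎
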